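\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Expected distance on deep random manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
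\maketitle

\begin{abstract}
A stochastic decoder induces a random Riemannian metric on its latent space. Distances are usually computed from the expected metric, a practice supported by bounds on the expected length of a fixed curve. We determine the actual geodesic distance when the decoder is a deep Gaussian process of width $n$ and depth $L$ in its chaotic phase. For every smooth isotropic kernel and every latent dimension $d\ge2$, this distance is smaller than the distance in the expected metric by a factor $\exp(-(\kappa+o(1))Ln^{-2/3})$ as $n\to\infty$. The formula holds in expectation and with high probability, uniformly over all depths $L\ge n^{1/5}$. The constant $\kappa>0$ is given by a Gaussian minimization problem. The expected metric therefore stops predicting distances at depth $n^{2/3}$, although it predicts the length of each fixed curve until the depth is of order $n$.
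\end{abstract}

\section{Introduction}

A generative model describes data through a map $F$ from a low dimensional latent space into $\RR^n$. Latent coordinates are arbitrary, so latent curves are measured by the length of their images under $F$. When $F$ is a stochastic process the resulting metric is random, and there are three natural ways to say how far apart two latent points are:
\begin{itemize}
\item \textbf{Expected metric:} average the metric tensor, then find a shortest curve \cite{Tosi,Oddity}.
\item \textbf{Expected length:} average the length of each curve, then find a shortest curve \cite{EH,Pouplin}.
\item \textbf{Expected distance:} find a shortest curve on each sampled manifold, then average its length.
\end{itemize}
The first is the easiest to compute, while the third describes the manifolds that the model generates. Eklund and Hauberg \cite{EH} proved that, for decoders with independent components, the first two notions of length agree up to a relative error $\mathcal O(1/n)$. Pouplin et al.\ \cite{Pouplin} identified the second with a Finsler metric and compared the two norms. For a single Gaussian layer on a compact manifold, the random metric itself converges as $n\to\infty$ \cite{KTA}.

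\textbf{Deep models} compose many random layers. The basic example is the deep Gaussian process \cite{DL,Duvenaud}. Depending on the kernel parameters, it either collapses to a constant map or stretches its input exponentially; see \cite{KM} for the sharp threshold. The second regime is called chaotic. Its geometry at infinite width was described, for neural networks, by Poole et al.\ \cite{Poole}; see also \cite{ZV}. At finite width $n$ and depth $L$, the corrections to Jacobians and to lengths of fixed curves are governed by the ratio $L/n$ \cite{HN,HJR}. These results do not determine distances, because a shortest curve depends on the sample. We know of no earlier result that does so when the depth grows as a power of the width.

\textbf{In this paper}, we show that for a chaotic deep Gaussian process
\begin{equation}\label{eq:intro}
\frac{\text{expected distance}}{\text{distance in the expected metric}}
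=\exp\Big(-(\kappa+o(1))\frac{L}{n^{2/3}}\Big),\qquad 0<\kappa<\infty,
\end{equation}
where $o(1)\to0$ as $n\to\infty$, uniformly in $L\ge n^{1/5}$ (Theorem~\ref{thm:main}). There is no upper limit on the depth. The same formula holds with high probability for the random distance, for all depths at once. For expected length the corresponding ratio is $\exp(-(\frac14+o(1))L/n)$. So when $n^{2/3}\ll L\ll n$, the first two notions agree with each other, and both overestimate the distance by an unbounded factor. When $L/n^{2/3}\to\tau<\infty$, the random distance is asymptotically $e^{-\kappa\tau}$ times the distance in the expected metric (Corollary~\ref{cor:window}).

The exponent has a short heuristic explanation. One layer perturbs the metric by about $n^{-1/2}$. A detour of slope $\theta$ adds a fraction $\theta^2$ to the length of a curve. It moves the curve sideways by one correlation length over a stretch of $1/\theta$ correlation lengths, and so it can save a fraction $(\theta/n)^{1/2}$. The two effects balance at $\theta=n^{-1/3}$. In the chaotic phase each layer has its own correlation length, and the savings accumulate.

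\textbf{Related work in probability.} The balance just described goes back to the physics of fronts in weakly random media \cite{KA,MK}. Ding and Goswami \cite{DG} used it at many scales to bound distances from above in Liouville first passage percolation, and the detours in Lemma~\ref{lem:gauss} follow their idea. Controlling all curves through successive polygonal refinements goes back to Leighton and Shor \cite{LS}; see also \cite{DW}. Otto, Palmieri and Wagner \cite{OPW} showed that minimizing curves in a Brownian potential have a deterministic energy per scale, and our separation of scales is in the same spirit. For stationary random metrics with one correlation length, see \cite{LW,BSS,AB}. The metric of a deep model is not built from independent fields, since each layer is evaluated on the random surface produced by the earlier ones. It is also not conformal, and at large depth it is nearly degenerate in places.

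We first define the model (Sec.~\ref{sec:model}) and the Gaussian problem that determines $\kappa$ (Sec.~\ref{sec:gauss}). We then prove Eq.~\ref{eq:intro} (Sec.~\ref{sec:main}) and derive the critical depth (Sec.~\ref{sec:critical}).

\section{Deep random manifolds}\label{sec:model}

Fix a latent dimension $d\ge2$, a gain $a>1$, and a function
\[
K(t)=\EE(e^{-t\xi}),\qquad t\ge0,
\]
where $\xi\ge0$ is a random variable with mean $1$ and finite moments of all orders. By Schoenberg's theorem \cite{Sch}, the kernels $K(|x-y|^2/2)$ are, up to scaling, all the smooth nonconstant isotropic kernels that are positive definite in every dimension.

\begin{definition}
Let $f_1,f_2,\ldots:\RR^n\to\RR^n$ be independent smooth Gaussian processes, called layers. Each has independent centered components with covariance $a^2n^{-1}K(|x-y|^2/2)$. Regard $\RR^d$ as a subspace of $\RR^n$ and put
\[
F_L=f_L\circ\dots\circ f_1:\RR^d\to\RR^n,\qquad M_L=a^{-2L}\,DF_L^\top DF_L .
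\]
We call $(\RR^d,M_L)$ the deep random manifold of width $n$ and depth $L$. The distance $\dist_L(x,y)$ is the infimum of $\int(\dot c^\top M_L(c)\,\dot c)^{1/2}\dd t$ over piecewise smooth curves $c$ from $x$ to $y$.
\end{definition}

The factor $a^{-2L}$ is only a choice of unit, and it cancels in Eq.~\ref{eq:intro}.

\begin{example}
The radial basis function kernel corresponds to $\xi=1$. If the layers have variance $\sigma^2$ and length scale $l$, then rescaling space gives the model above with $a=\sigma\sqrt n/l$. A gamma distributed $\xi$ gives the rational quadratic kernel.
\end{example}

\textbf{Conventions.} Positive constants $c,C$ depend only on $d,a,K$ and may change from line to line. The width $n$ is always large in terms of $d,a,K$ and of any parameter $\delta$ or $q$ in the statement at hand. The closed ball of radius $R$ about $0\in\RR^d$ is $B_R$. We use Dudley's entropy bound, the Borell--TIS inequality and Bernstein's inequality in their standard forms \cite{AT,Ver}. We also use the Landau--Kolmogorov inequality for supremum norms on a ball of fixed radius,
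\begin{equation}\label{eq:LK}
\|D^ph\|\le C_P\|h\|^{1-p/P}(\|h\|+\|D^Ph\|)^{p/P},\qquad 0\le p\le P .
\end{equation}
Its constant does not depend on the dimension of the target, as one sees by taking scalar products with unit vectors.

\subsection{Expected length versus expected distance}

Let $\psi(t)=a^2(1-K(t))$. For a layer $f$ and fixed $x,y,v\in\RR^n$,
\begin{equation}\label{eq:chi}
|Df(x)v|=a\chi|v|,\qquad \tfrac12|f(x)-f(y)|^2=\chi^2\,\psi(\tfrac12|x-y|^2),
\end{equation}
where in each identity $n\chi^2$ is a chi-square variable with $n$ degrees of freedom. Hence $M_L$ is a martingale in $L$ and $\EE(M_L)=\Id$. The distance in the expected metric is $|x-y|$. The smallest expected length of a curve from $x$ to $y$ is
\begin{equation}\label{eq:finsler}
(\EE\chi)^L|x-y|=\exp\big(-(\tfrac14+\mathcal O(n^{-1}))L/n\big)\,|x-y| .
\end{equation}
Our object is $\EE(\dist_L(x,y))$, where the infimum is taken before the expectation.

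\subsection{The kernel of a wide network}

With $\omega$ a standard Gaussian vector in $\RR^n$ independent of $\xi$, the feature map $\Phi(x)=\exp(\mathrm i\sqrt\xi\langle\omega,x\rangle)\in L^2$ satisfies
\begin{equation}\label{eq:feature}
\langle\Phi(x),\Phi(y)\rangle=K(|x-y|^2/2),\qquad \|D^p\Phi\|\le C_p,
\end{equation}
with operator norms bounded independently of $n$. For $j\ge0$ and $z\in\RR^d$ define
\[
\Psi_j(t)=\psi^{\circ j}(a^{-2j}t),\qquad K_j(z)=K(\Psi_j(|z|^2/2)),\qquad Q_j=-\partial_1^2K_j .
\]
By Eq.~\ref{eq:chi}, $K_j$ is the kernel that layer $j+1$ would see at infinite width, in units of its correlation length.

\begin{lemma}\label{lem:kernel}
The derivatives of $K_j$ of each order are bounded uniformly in $j$, and
\[
|D^pQ_j(z)|\le C(1+|z|)^{-2},\qquad p\le2 .
\]
The functions $Q_j$ converge locally uniformly to a smooth positive definite function $Q$ that obeys the same bounds and has $Q(0)=1$.
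\end{lemma}

\begin{proof}
The derivative of $\psi$ is completely monotone. By \cite[XIII.4]{Feller}, $K\circ\Psi_j$ is therefore the Laplace transform of a random variable $\xi_j\ge0$. We have $\Psi_{j+1}(t)=\psi(\Psi_j(t/a^2))$ and $\psi'(0)=a^2$. Thus $\Psi_j'(0)=1$, and for $p\ge2$ the number $\Psi^{(p)}_{j+1}(0)$ equals $a^{2-2p}\Psi_j^{(p)}(0)$ plus a fixed polynomial in the lower derivatives. By induction on $p$ these numbers are bounded in $j$. So $\EE(\xi_j)=1$ and each moment of $\xi_j$ is bounded. Since $\psi(t)\le a^2t$, the functions $\Psi_j$ decrease with $j$. Hence $\xi_j$ converges in law, with all its moments.

Now $K_j(z)=\EE(e^{-\xi_j|z|^2/2})$, and a derivative of order $p$ of $e^{-s|z|^2/2}$ is at most $C_p\min(s^{p/2},|z|^{-p})$. This gives the bounds and the convergence. Finally, $Q_j$ is positive definite because it is the covariance of a derivative of a stationary process.
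\end{proof}

Define
\[
\Gamma(z)=2\int_\RR Q(z+te_1)^2\dd t .
\]
This function is even and positive definite, with bounded second derivatives. It does not depend on $z_1$. We have $\Gamma(0)>0$, and $\Gamma(te_2)\to0$ as $t\to\infty$.

\section{A Gaussian model for shortcuts}\label{sec:gauss}

For a frequency $b>0$, let $X^b(I,\phi)$ be a centered Gaussian process indexed by intervals $I\subseteq[0,1]$ and continuous paths $\phi:[0,1]\to\RR^d$, with
\[
\cov\big(X^b(I,\phi),X^b(\tilde I,\tilde\phi)\big)=\frac1b\int_{I\cap\tilde I}\Gamma\big(b(\phi(t)-\tilde\phi(t))\big)\dd t .
\]
Different frequencies are independent, and $X^b(\phi)$ means $X^b([0,1],\phi)$. Writing $\|\cdot\|_2$ for the norm of $L^2[0,1]$, we have
\begin{equation}\label{eq:gaussinc}
\var\big(X^b(\phi)-X^b(\tilde\phi)\big)\le C\min\big(b^{-1},\,b\|\phi-\tilde\phi\|_2^2\big).
\end{equation}

Let $\mathcal P_q$ be the space of continuous paths that vanish at $0$ and $1$ and are affine on each dyadic interval of length $2^{-q}$. For $\beta\in[1,a)$ and an affine path $\alpha$, put
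\[
V(\alpha)=\min_{\phi\in\mathcal P_q,\ \|\phi'\|_2\le q}\Big(\|\phi'\|_2^2+\sum_{i\ge0:\ \beta a^i<2^q}X^{\beta a^i}(\alpha+\phi)\Big),\qquad v_q(\beta)=\EE(V(\alpha)).
\]
The mean does not depend on $\alpha$, because the covariances involve only differences of paths.

\begin{lemma}\label{lem:gauss}
For all large $q$, the function $v_q$ is piecewise continuous and satisfies $-Cq^{3/2}\le v_q\le-cq$. Moreover,
\[
\PP\Big(\sup_\alpha|V(\alpha)-v_q(\beta)|\ge\tfrac12q^{7/8}\Big)\le\exp(-cq^{7/4}),
\]
where the supremum is over $(\alpha(0),\alpha(1))\in[0,1]^{2d}$.
\end{lemma}

\begin{proof}
The process $X^b(\phi)$ has the law of $b^{-1/2}X^1(b\phi)$, and the minimum is over a compact set of finite dimension. So $v_q$ is continuous except where the number of frequencies changes.

The set $\{\phi(0)=0,\ \|\phi'\|_2\le q\}$ can be covered by $\exp(Cq/\rho)$ balls of radius $\rho$ in $L^2$ \cite{BS}. By Eq.~\ref{eq:gaussinc} and Dudley's bound, the expected supremum of $X^b$ over it is at most
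\[
C\int_0^{C/\sqrt b}\big(q\sqrt b/s\big)^{1/2}\dd s\le C\sqrt q .
\]
There are at most $Cq$ frequencies, so $v_q\ge-Cq^{3/2}$.

For the upper bound, fix an integer $k_0$ with $2^{k_0}\ge a$ and use the scales $k=0,k_0,2k_0,\ldots$ with $k+k_0\le q$. To scale $k$ assign the frequency $b\in[2^k,a2^k)$. These frequencies are distinct. For a dyadic interval $I$, let $\tau_I(t)$ be the distance from $t$ to $\RR\setminus I$. Consider
\[
\phi=\eta\sum_k\sum_{|I|=2^{-k}}\sigma_I\tau_Ie_2,\qquad\sigma_I=\pm1,
\]
with $\eta>0$ small. By orthogonality, $\|\phi'\|_2^2=\eta^2\lfloor q/k_0\rfloor$.

We choose the signs from coarse to fine. Given the coarser signs, let $\bar X_I^\pm$ be the value of $X^b(I,\phi)$ with $\sigma_I=\pm1$, averaged uniformly over all finer signs. Choose the sign that gives the smaller value. Given the processes used at coarser scales, the differences $\bar X_I^+-\bar X_I^-$ are independent centered Gaussians with variance
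\[
\frac1b\int_I\int4\sin^2\big(b\eta\omega_2\tau_I(t)\big)\,\big|\EE e^{\mathrm ib\omega_2\zeta(t)}\big|^2\,\hat\Gamma(\mathrm d\omega)\dd t .
\]
Here $\hat\Gamma$ is the spectral measure of $\Gamma$, and $\zeta(t)$ is the displacement caused by uniformly random finer signs, so that $|b\zeta|\le a\eta$. Since $\Gamma$ is not constant along $e_2$, the measure $\hat\Gamma$ charges a compact set on which $\omega_2\ne0$. For all small $\eta$ the variance is thus at least $c\eta^24^{-k}$.

In particular, the chosen signs at each scale are independent fair coins given the processes used at coarser scales. Hence
\[
\EE(X^b(\phi))=\sum_I\EE\min(\bar X_I^+,\bar X_I^-)\le-c\eta .
\]
Frequencies not assigned to a scale are independent of $\phi$ and contribute mean zero. So $v_q\le(\eta^2-c\eta)\lfloor q/k_0\rfloor$, and we fix a small $\eta$.

For the last claim, the sum of the processes has variance at most $\Gamma(0)\sum_ia^{-i}\le C$. By the Borell--TIS inequality, $|V(\alpha)-v_q(\beta)|\le q^{7/8}/4$ at all $e^{\mathcal O(q)}$ points of a net of mesh $8^{-q}$, except with probability $\exp(-cq^{7/4})$. The differences $\sum_b(X^b(\alpha+\phi)-X^b(\tilde\alpha+\phi))$ with $|\alpha-\tilde\alpha|\le8^{-q}$ have standard deviation at most $C2^{q/2}8^{-q}$. They are indexed by a set of dimension $C2^q$ and diameter $Cq$. By Eq.~\ref{eq:gaussinc}, Dudley's bound and the Borell--TIS inequality, their supremum exceeds $1$ with probability at most $\exp(-2^q)$.
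\end{proof}

For $g=0,1,\ldots$ let $\beta_g$ be the number of the form $a^i2^{-gq}$ that lies in $[1,a)$. The sequence $\log_a\beta_g$ is an orbit of a rotation of the circle, so it is periodic or equidistributed. Hence the limit
\begin{equation}\label{eq:kappaq}
\kappa_q=-\frac{\log_2a}{2q}\,\lim_{G\to\infty}\frac1G\sum_{g<G}v_q(\beta_g)
\end{equation}
exists, and $\kappa_q\ge c$ for large $q$. We show in Proposition~\ref{prop:segment} that $\kappa_q$ converges as $q\to\infty$. Its limit is the constant $\kappa=\kappa(d,a,K)$ of Eq.~\ref{eq:intro}.

\section{Expected distance in high codimension}\label{sec:main}

We first follow a small piece of the manifold through about $\log^2n$ layers, and then cover the manifold by a tree of such pieces. Throughout,
\[
\theta=n^{-1/3},\qquad m=\lceil\log^2n\rceil,\qquad m_0=\lceil\tfrac{10}3\log_an\rceil,\qquad \ell=n^{7/3}a^{-m_0}.
\]
Thus $m_0\le m$ and $1/(an)<\ell\le1/n$.

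\subsection{Nearly flat patches}

Let $P\ge30$ be an integer depending only on $a$ and $K$, to be fixed in the next proof.

\begin{definition}
A patch of size $r\in(0,n^{-2}]$ is a $C^P$ map $T:B_{20}\to\RR^n$ such that $DT(0)/r$ is a linear isometry and $\|D^pT\|\le r/n$ for $2\le p\le P$. It is full if $r=n^{-2}$.
\end{definition}

Until the end of Sec.~\ref{sec:patchdist}, $T$ is a deterministic patch. For $0\le j\le2m$ we write
\[
T_j=f_j\circ\dots\circ f_1\circ T,\qquad S_j=\frac{T_j}{ra^j},\qquad M_j=DS_j^\top DS_j,\qquad\Lambda_j=\max(a^{j/3},ra^j).
\]
The distortion of the patch is $\eps=\max_{j\le2m}\sup_{B_{20}}\|\log M_j\|$. Note that $M_0=\Id+\mathcal O(1/n)$.

\begin{lemma}\label{lem:patch}
The following bounds hold simultaneously for $j\le2m$, $1\le p\le P$ and $z,z'\in B_{20}$.

(a) For $t\ge2$, with probability at least $1-t^{-n}$, we have $\|D^pS_j\|\le t^{Cm}$ and $\eps\le Cm\log t$.

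(b) For $m\le u\le n^{0.9}$, with probability at least $1-e^{-u}$,
\begin{gather*}
\|\log M_j\|\le Cm\sqrt{u/n},\qquad\|D^pS_j\|\le C\Lambda_j^{p-1},\\
\big|\tfrac12|T_j(z)-T_j(z')|^2-\Psi_j(\tfrac12r^2a^{2j}|z-z'|^2)\big|\le Cm\sqrt{u/n}.
\end{gather*}
\end{lemma}

\begin{proof}
(a) Let $f$ be a layer and $p\ge0$. Consider the Gaussian process $\langle v_0,D^pf(x)[v_1,\dots,v_p]\rangle$, with $x$ in a ball of radius $R$ in $\RR^n$ and unit vectors $v_i$. The index set has dimension at most $(p+2)n$. By Eq.~\ref{eq:feature}, the standard deviation and the Lipschitz constant in $L^2$ are at most $C_pn^{-1/2}$. Dudley's bound and the Borell--TIS inequality give $\|D^pf\|\le C_p(\sqrt{\log(2+R)}+t)$ on the ball, except with probability $e^{-nt^2}$.

We apply this to the layers in turn. The case $p=0$ keeps every image $T_j(B_{20})$ inside a ball of radius $Ct$. So, except with probability $2m(P+1)e^{-nt^2}$,
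\begin{equation}\label{eq:ambient}
\|D^pf_{j+1}\|\le C_p't\quad\text{on }T_j(B_{20})\qquad(j<2m,\ p\le P),
\end{equation}
where $C_p'$ does not depend on $P$. If $\|D^pT_j\|\le r\Lambda^p$ for $1\le p\le P$, then the chain rule and $r\le1$ give $\|D^pT_{j+1}\|\le r(Ct\Lambda)^p$. Hence $\|D^pS_j\|\le t^{C_1m}$ for some constant $C_1$.

For a fixed point $z$ and unit vector $v$, Eq.~\ref{eq:chi} shows that $|DS_j(z)v|/|DS_0(z)v|$ is a product of $j$ independent copies of $\chi$. Since $\EE(\chi^{-n/2})\le e^{Cn}$,
\[
\PP(|DS_j(z)v|\le2s)\le(4s)^{n/2}e^{Cnm}.
\]
Take $s=t^{-C_2m}$ with $C_2$ large, and a net of pairs $(z,v)$ of mesh $st^{-C_1m}/2$. The net has at most $Ct^{2d(C_1+C_2)m}$ points. A union bound shows that $|DS_j(z)v|\ge s$ for all $j,z,v$, except with probability $t^{-2n}$. This proves (a).

(b) We work on the event of (a) with $t=2$, including Eq.~\ref{eq:ambient}. All functions involved are then $e^{Cm}$-Lipschitz, so it suffices to prove the first and third bounds on nets with $e^{Cm}$ points. Except with probability $e^{-2u}$, every factor $\chi$ that Eq.~\ref{eq:chi} attaches to these points satisfies $|\log\chi|\le C\sqrt{u/n}$. This gives the first bound. The function $\psi$ is increasing and concave with $\psi(0)=0$, so $|\log\psi(s)-\log\psi(s')|\le|\log s-\log s'|$. Relative errors in Eq.~\ref{eq:chi} therefore at most add up over the layers. As $\psi\le a^2$, the third bound follows.

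For the second bound let $y_j=\Lambda_j^{1-P}\|D^PS_j\|$, so that $y_0\le1$. Since $\|DS_j\|\le2$, Eq.~\ref{eq:LK} gives
\[
\|D^pS_j\|\le C\Lambda_j^{p-1}(1+y_j)^{(p-1)/(P-1)}.
\]
In the chain rule for $D^PT_{j+1}$, the only term with a single derivative of $T_j$ as a factor is $Df_{j+1}D^PT_j$. Using $ra^j\le\Lambda_j$ for the other terms, and $\Lambda_{j+1}\ge a^{1/3}\Lambda_j$, we obtain
\[
y_{j+1}\le2C_1'a^{-(P-1)/3}y_j+C(1+y_j)^{(P-2)/(P-1)}.
\]
We fix $P$ so that the coefficient of $y_j$ is at most $1/2$. Then $y_j\le C$ for all $j$.
\end{proof}

We call depth $j$ \emph{good} if the three bounds in (b) hold at this $j$ with $u=n^{0.4}$. This event depends only on the first $j$ layers. All depths $j\le2m$ are good, except with probability $\exp(-n^{0.4})$.

\subsection{The effect of one layer on a curve}

Let the patch be full, and fix a segment of length $\ell$ that starts in $B_{10}$. Change coordinates by a similarity so that the segment runs from $0$ to $e_1$, and divide lengths by $\ell$. We keep the name $M_j$ for the metric, whose distortion is unchanged. For $-m_0\le i<m$ put
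\[
h_i=e_1^\top(M_{m_0+i+1}-M_{m_0+i})e_1,\qquad b_i=\max(a^i,\theta),\qquad\mu_{ik}=b_i2^{-k}.
\]
We write curves as $c(t)=te_1+\theta\phi(t)$ and define, for an interval $I\subseteq[0,1]$,
\[
A_i(I,\phi)=\frac1{\theta^2|I|}\int_Ih_i(te_1+\theta\phi(t))\dd t .
\]

\begin{lemma}\label{lem:var}
Condition on the first $m_0+i$ layers and suppose that depth $m_0+i$ is good. Let $|I|=2^{-k}$ and $\mu=\mu_{ik}\le n^{1/6}$. Let $\phi,\tilde\phi$ be paths on $I$ whose values and slopes are bounded by $2n^{1/4}$, and put $s=2^k\sup_I|\phi-\tilde\phi|$. Then $A_i(I,\phi)$ is centered and
\begin{equation}\label{eq:var}
\var A_i(I,\phi)\le C/\mu,\qquad\var\big(A_i(I,\phi)-A_i(I,\tilde\phi)\big)\le C\mu s^2 .
\end{equation}
If $\mu\ge1$, and $\mu$ and $s$ stay bounded as $n\to\infty$, then uniformly
\begin{equation}\label{eq:cov}
\cov\big(A_i(I,\phi),A_i(I,\tilde\phi)\big)=\frac1{\mu|I|}\int_I\Gamma\big(b_i(\phi-\tilde\phi)\big)\dd t+o(1).
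\end{equation}
Every linear combination $Y$ of such variables, with $i$ fixed, satisfies
\begin{equation}\label{eq:bern}
\PP\big(|Y|>C\sqrt{\var Y}\,(\sqrt u+u/\sqrt n)\big)\le e^{-u},\qquad u\ge1 .
\end{equation}
\end{lemma}

\begin{proof}
Put $j=m_0+i$ and $\lambda=\theta/b_i$. Conditionally, $e_1^\top M_{j+1}e_1$ is the average of the squares of $n$ independent centered Gaussian fields with covariance
\[
R(z,z')=(\theta a^{-i})^2\,\partial_{z_1}\partial_{z_1'}\langle\Phi(T_j(z)),\Phi(T_j(z'))\rangle .
\]
Here we used $\ell ra^j=a^i/\theta$. Thus $h_i$ is centered with covariance $2R^2/n$. The variable $Y$ is a sum of $n$ independent, identically distributed, centered Gaussian quadratic forms. The subexponential norm of such a form is at most a constant times its standard deviation, so Bernstein's inequality gives Eq.~\ref{eq:bern}.

We claim that, for $|z|,|z'|\le2$ and $p\le2$,
\begin{equation}\label{eq:R}
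|D^pR(z,z')|\le C\lambda^{-p}\big((1+|z-z'|/\lambda)^{-2}+n^{-1/4}\big).
\end{equation}
If $a^i\le\theta$, then $\lambda=1$ and $\Lambda_j\le\max(n,ra^j)\le1/\ell$. The claim follows from the derivative bounds at a good depth and Eq.~\ref{eq:feature}. If $a^i>\theta$, then $\Lambda_j=ra^j=1/(\ell\lambda)$. In the variables $z/\lambda,z'/\lambda$, the function
\[
\langle\Phi(T_j(z)),\Phi(T_j(z'))\rangle-K_j((z-z')/\lambda)
\]
is then $\mathcal O(mn^{-0.3})$ and has bounded derivatives up to order $P\ge30$. By Eq.~\ref{eq:LK} on unit balls, its derivatives up to order $4$ are at most $n^{-1/4}$. Lemma~\ref{lem:kernel} now gives Eq.~\ref{eq:R}, and also
\begin{equation}\label{eq:RQ}
|R(z,z')-Q_j((z-z')/\lambda)|\le n^{-1/4}.
\end{equation}

Our curves satisfy $|c(t)-c(t')|\ge|t-t'|/2$. Since $n^{-1}=\theta^3$ and $\mu=\theta|I|/\lambda$, Eq.~\ref{eq:R} gives
\[
\var A_i(I,\phi)\le C\theta^{-1}\big(\lambda/|I|+n^{-1/2}\big)=C(\mu^{-1}+n^{-1/6})\le C/\mu .
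\]
For the difference, interpolate linearly between $\phi$ and $\tilde\phi$ and differentiate in the interpolation parameter. The variance of the derivative is bounded in the same way, using the mixed second derivatives of $R^2$. This introduces the extra factor $(\theta s|I|/\lambda)^2=\mu^2s^2$ and proves Eq.~\ref{eq:var}.

Finally, the covariance in Eq.~\ref{eq:cov} equals $2\theta^{-1}|I|^{-2}\iint_{I\times I}R(c(t),\tilde c(t'))^2\dd t\dd t'$. By Eq.~\ref{eq:RQ} and the Cauchy--Schwarz inequality, replacing $R$ by $Q_j$ changes it by $\mathcal O(n^{-1/12})$. Substitute $t'=t-\lambda v$. Then
\[
(c(t)-\tilde c(t'))/\lambda=v(e_1+o(1))+b_i(\phi(t)-\tilde\phi(t)),
\]
and $\lambda/|I|\to0$. Dominated convergence, with the bound of Lemma~\ref{lem:kernel}, gives Eq.~\ref{eq:cov}.
\end{proof}

\subsection{All curves and all scales}

Let $N=\lceil2m\log_2a\rceil$. Call $\phi\in\mathcal P_N$ \emph{admissible} if its slopes are at most $n^{1/4}$. Let $\phi_k\in\mathcal P_k$ be its interpolation at the multiples of $2^{-k}$, and let $I_k(t)$ be the dyadic interval of length $2^{-k}$ that contains $t$. The function $s_k=|\phi_{k+1}'-\phi_k'|$ is constant on each such interval, and
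\[
\|\phi'\|_2^2=\sum_{k<N}\int_0^1s_k^2\dd t .
\]
Put $k(i)=\lfloor i\log_2a\rfloor$ for $i\ge0$, and $k(i)=0$ for $i<0$. For $k(i)\le k<N$ define
\[
Y_{ik}(t)=A_i(I_k(t),\phi_{k+1})-A_i(I_k(t),\phi_k),
\]
except that the second term is omitted when $i\ge0$ and $k=k(i)$. These terms telescope:
\begin{equation}\label{eq:tele}
\sum_k\int_0^1Y_{ik}\dd t=\begin{cases}A_i([0,1],\phi),&i\ge0,\\ A_i([0,1],\phi)-A_i([0,1],0),&i<0.\end{cases}
\end{equation}
On the triples $(t,i,k)$ with $k(i)\le k<N$ we use the measure $\wt$ with density $\mu_{ik}^{1/8}$. In this range $\mu_{ik}<2$. Summing geometric series and using $m_0\theta^{1/8}\le1$, we get
\begin{equation}\label{eq:sums}
\sum_i\mu_{ik}^{1/8}\le C,\qquad\sum_k\mu_{ik}^{1/8}\le C .
\end{equation}
The next lemma says that a set of triples of small weight contributes little, whichever curve is chosen.

\begin{lemma}\label{lem:all}
Let $m\le u\le n^{0.4}$. With probability at least $1-3e^{-u}$, every admissible $\phi$ and every measurable set $\Omega$ of triples satisfy
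\[
\sum_{i,k}\int_0^1\mathbf 1_\Omega\,|Y_{ik}|\dd t\le C\wt(\Omega)^{1/8}\big(u+\|\phi'\|_2^2\big)^{7/8}.
\]
\end{lemma}

\begin{proof}
On a dyadic interval $I$ of length $2^{-k}$, the path $\phi_{k+1}$ is determined by the values $(p_0,p_1,p_2)\in\RR^{3d}$ of $2^k\phi$ at the left endpoint, midpoint and right endpoint. In these coordinates $s_k=|2p_1-p_0-p_2|$. A \emph{box} $U$ of scale $k$ consists of such an interval and a unit lattice cube in $\RR^{3d}$ that is reached by some admissible path. There are at most $e^{Cm}$ boxes. Let $s(U)$ be $1$ plus the supremum of $s_k$ on the cube, and put
\[
\zeta_i(U)=\mu_{ik}^{-1/4}s(U)^{-3/4}\sup_U|Y_{ik}| .
\]

Condition on a good depth $m_0+i$. By Eq.~\ref{eq:var}, at each point of the cube $Y_{ik}$ has standard deviation at most
\[
C\min\big(\mu_{ik}^{1/2}s(U),\mu_{ik}^{-1/2}\big)\le C\mu_{ik}^{1/4}s(U)^{3/4}.
\]
Its increments on the cube have standard deviation at most $C\mu_{ik}^{1/2}$ times the distance. Chaining over dyadic grids of the cube with Eq.~\ref{eq:bern} gives
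\[
\PP\big(\zeta_i(U)>C(\sqrt v+v/\sqrt n)\big)\le e^{-v},\qquad v\ge1 .
\]
We truncate $\zeta_i(U)$ at $2C\sqrt n$, and set it to zero if depth $m_0+i$ is not good. Except with probability $2e^{-u}$, this changes none of these variables. After the change, $\exp(c\zeta_i(U)^2)$ has conditional mean at most $2$.

An admissible path and a time $t$ determine a \emph{chain} of boxes $U_0,\dots,U_{N-1}$, with intervals $I_k(t)$. Given $U_k$, there are at most $C$ choices for the interval and the two endpoint coordinates of $U_{k+1}$. Summing over the midpoint coordinate gives
\begin{equation}\label{eq:chains}
\sum_{\text{chains}}\exp\Big(-\sum_ks(U_k)^2\Big)\le C^N .
\end{equation}
For a fixed chain put $\zeta_i^2=\sum_{k\ge k(i)}\mu_{ik}^{1/4}\zeta_i(U_k)^2$. By Eq.~\ref{eq:sums} and Jensen's inequality, $\exp(c\zeta_i^2)$ has conditional mean at most $2$, after decreasing $c$. Conditioning on the layers in turn gives $\EE\exp(c\sum_i\zeta_i^2)\le2^{2m}$. By Markov's inequality and Eq.~\ref{eq:chains}, except with probability $e^{-u}$ all chains satisfy
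\[
\sum_i\zeta_i^2\le C\Big(u+\sum_ks(U_k)^2\Big).
\]

Now fix $\phi$, and let $\zeta_i(t)$ refer to the chain at time $t$. Since $s(U_k)\le s_k(t)+C$, integration gives $\sum_i\|\zeta_i\|_2^2\le C(u+\|\phi'\|_2^2)$. Also
\[
|Y_{ik}|\le C\mu_{ik}^{1/8}(1+s_k)^{3/4}\zeta_i .
\]
By Eq.~\ref{eq:sums}, both $(1+s_k)^2$ and $\zeta_i^2$ have integral at most $C(u+\|\phi'\|_2^2)$ against $\wt$. H\"older's inequality with exponents $8$, $8/3$ and $2$ completes the proof.
\end{proof}

Next we split the scales into groups of a large fixed size $q$. Group $g$ consists of the scales $gq\le k<(g+1)q$ and of the indices $i\ge0$ with $k(i)$ in this range. We consider the groups with $2^{(g+1)q}\le a^m$. For a dyadic interval $I=[t_I,t_I+2^{-gq}]$ and an affine path $\alpha$ on $I$, put
\[
V_g(I,\alpha)=\min_{\phi\in\mathcal P_q,\ \|\phi'\|_2\le q}\Big(\|\phi'\|_2^2+\sum_{i\text{ in group }g}A_i(I,\alpha+\phi^I)\Big),
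\]
where $\phi^I(t)=|I|\,\phi((t-t_I)/|I|)$. A box of scale $gq$ is \emph{atypical} if $|V_g(I,\alpha)-v_q(\beta_g)|>q^{7/8}$ for some $\alpha$ whose endpoint coordinates occur in the box. This does not depend on the midpoint coordinate.

\begin{lemma}\label{lem:atypical}
Let $q$ be large and $m\le u\le n^{0.4}$. With probability at least $1-2e^{-u}$, every admissible $\phi$ satisfies
\[
\sum_g\big|\{t:\text{the box of $\phi$ at time $t$ and scale $gq$ is atypical}\}\big|\le Cq^{-7/4}\big(u+\|\phi'\|_2^2\big).
\]
\end{lemma}

\begin{proof}
Fix a box of scale $gq$ and condition on the layers before group $g$. We first show that the event that the box is atypical, and that depth $m_0+i$ is good for all $i$ in the group, has probability at most $\exp(-cq^{7/4})$.

Rescale $I$ to $[0,1]$ and subtract the corner of the cube from $\alpha$. The processes $(\alpha,\phi)\mapsto A_i(I,\alpha+\phi^I)$ are then indexed by a fixed compact set of finite dimension. The numbers $\mu_{i,gq}$ are exactly the frequencies of Sec.~\ref{sec:gauss} for $\beta=\beta_g$. If depth $m_0+i$ is not good, replace the $i$th process by an independent copy of $X^{\mu_{i,gq}}(\alpha+\phi)$. This does not affect the event in question.

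At a good depth, each linear combination of values of the $i$th process is conditionally a sum of $n$ independent, identically distributed terms with bounded standardized third moment. By the Berry--Esseen theorem and Eq.~\ref{eq:cov}, its conditional characteristic function differs from that for $X^{\mu_{i,gq}}$ by $o(1)$, uniformly in the past. Conditioning on the layers in turn extends this to the joint finite dimensional distributions of the at most $Cq$ processes. Eqs.~\ref{eq:var} and \ref{eq:bern} give tightness in the supremum norm. Hence the Prokhorov distance between their joint law and that of the independent Gaussian processes tends to zero, uniformly in the box and the past. Lemma~\ref{lem:gauss} gives the claimed bound for large $n$.

For a fixed chain, let $\mathcal N$ count the groups for which this event occurs. Then $\EE\exp(cq^{7/4}\mathcal N)\le2^N$. By Eq.~\ref{eq:chains}, except with probability $e^{-u}$ every chain has $\mathcal N\le Cq^{-7/4}(u+\sum_ks(U_k)^2)$. On the event that all depths are good, integration over $t$ gives the lemma.
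\end{proof}

\subsection{Distances in a patch}\label{sec:patchdist}

For $0\le J\le m$, let $\mathcal E_J(c)=\int_0^1\dot c^\top M_{m_0+J}(c)\,\dot c\dd t$ be the energy of a curve from $0$ to $e_1$ in the patch. Its minimum is the squared distance between the endpoints. Let $\mathcal E_*$ be the energy $\mathcal E_0$ of the straight curve $c(t)=te_1$.

\begin{proposition}\label{prop:segment}
The limit $\kappa=\lim_{q\to\infty}\kappa_q$ exists and lies in $(0,\infty)$. Let $\delta>0$ and $m\le u\le n^{0.4}$. With probability at least $1-6e^{-u}$,
\[
\big|\min_c\mathcal E_J(c)-\mathcal E_*+2\kappa J\theta^2\big|\le\delta u\theta^2\qquad\text{for all }0\le J\le m .
\]
\end{proposition}

\begin{proof}
Fix a large $q$ and work on the events of Lemmas~\ref{lem:patch}(b), \ref{lem:all} and \ref{lem:atypical}. The constants below do not depend on $q$. For admissible $\phi$ put
\[
H(\phi)=\|\phi'\|_2^2+\sum_{i<J}\sum_k\int_0^1Y_{ik}\dd t,\qquad W=u+\|\phi'\|_2^2 .
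\]
The total weight of all triples is at most $Cm$, so Lemma~\ref{lem:all} gives
\begin{equation}\label{eq:coercive}
H(\phi)\ge\tfrac34\|\phi'\|_2^2-Cu .
\end{equation}

\emph{Reduction to $H$.} Let $M=M_{m_0+J}$. For $c=te_1+\theta\phi$ with $\phi(0)=\phi(1)=0$,
\[
\mathcal E_J(c)=\theta^2\|\phi'\|_2^2+\int_0^1e_1^\top M(c)e_1\dd t+\mathcal O\big(\eps\theta\|\phi'\|_2+\eps\theta^2\|\phi'\|_2^2\big).
\]
As $\eps\le Cm\sqrt{u/n}$, the error is $\mathcal O(\theta^2(u+\|\phi'\|_2^2)/m)$. By Eq.~\ref{eq:tele} and $M_0=\Id+\mathcal O(1/n)$, admissible paths satisfy
\begin{equation}\label{eq:EH}
\mathcal E_J(c)=\mathcal E_*+\theta^2\big(H(\phi)+\mathcal O(W/m)\big).
\end{equation}

Now let $c$ minimize the energy. It has constant speed in the metric $M$, so $|\dot c|\le2$. It also minimizes the energy on every subinterval. Comparison with the chord shows that the mean square deviation of $\dot c$ from its average on any interval is at most $C\eps$. Hence $\theta s_k\le C\sqrt\eps$ for all $k$. The interpolation $\phi_N$ thus has slopes at most $CN\sqrt\eps/\theta\le n^{1/4}$ and is admissible. In our coordinates $M$ is $Ca^m/\theta$-Lipschitz, so replacing $\phi$ by $\phi_N$ inside $M(c)$ changes the integral by at most $C2^{-N}a^m/\theta\le1/n$. Since $\|\phi'\|_2\ge\|\phi_N'\|_2$, we conclude that
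\begin{equation}\label{eq:EHlow}
\min\mathcal E_J\ge\mathcal E_*+\theta^2\big(H(\phi_N)-C(u+\|\phi_N'\|_2^2)/m\big).
\end{equation}

\emph{Separating the groups.} Let $G=\lfloor J\log_2a/q\rfloor$ and $\Sigma=\sum_{g<G}v_q(\beta_g)\le0$. For admissible $\phi$, $g<G$ and $I=I_{gq}(t)$, define
\[
H_g(t)=\frac1{|I|}\int_I\sum_{k\text{ in group }g}s_k^2\ +\sum_{i\text{ in group }g}A_i(I,\phi_{(g+1)q}).
\]
The integral over $I$ of the second sum equals the integral over $I$ of the terms $Y_{ik}$ with $i$ and $k$ both in group $g$. The other terms $Y_{ik}$ of $H$ are of three kinds. Those with $i<0$ have weight at most $C$. Those with $i$ in a group $g<G$ and $k$ beyond that group have weight at most $C$ per group. Those with $i$ in the incomplete group $G$ have weight at most $Cq$. The total is at most $Cm/q$, so Lemma~\ref{lem:all} gives
\begin{equation}\label{eq:groups}
H(\phi)=\sum_{g<G}\int_0^1H_g\dd t+\sum_{k\ge Gq}\int_0^1s_k^2\dd t+\mathcal O(q^{-1/8}W).
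\end{equation}

Call $(t,g)$ \emph{exceptional} if the box at time $t$ and scale $gq$ is atypical, or if the first term of $H_g(t)$ exceeds $q^2$. For each $g$, the exceptional times form a union of intervals of length $2^{-gq}$. By Lemma~\ref{lem:atypical} and Markov's inequality, their total measure over all $g$ is at most $Cq^{-7/4}W$. The corresponding triples have weight at most $Cq^{-3/4}W$. By Lemma~\ref{lem:all}, the second term of $H_g$ therefore contributes $\mathcal O(q^{-1/11}W)$ in total over the exceptional pairs.

\emph{Lower bound.} If $(t,g)$ is not exceptional, then
\[
H_g(t)\ge V_g(I,\phi_{gq})\ge v_q(\beta_g)-q^{7/8}.
\]
As $v_q\le0$, Eq.~\ref{eq:groups} gives $H(\phi)\ge\Sigma-Cq^{-1/11}W$. We use this bound in Eq.~\ref{eq:EHlow} when $\|\phi_N'\|_2^2$ is at most a large constant times $u$, and Eq.~\ref{eq:coercive} otherwise. In both cases
\[
\min\mathcal E_J\ge\mathcal E_*+\theta^2(\Sigma-Cq^{-1/11}u).
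\]

\emph{Upper bound.} We build $\phi\in\mathcal P_{Gq}$ one group at a time. Given $\phi_{gq}$, refine it on each interval $I$ by a minimizer in the definition of $V_g(I,\phi_{gq})$, unless the box is atypical. In that case leave it affine on $I$. The slopes are at most $Gq2^{q/2}$, so $\phi$ is admissible. If $(t,g)$ is not exceptional then $H_g(t)\le v_q(\beta_g)+q^{7/8}$. If it is exceptional then the first term of $H_g(t)$ vanishes. Since $|v_q|\le Cq^{3/2}$, the terms $v_q(\beta_g)$ missed on the exceptional pairs amount to at most $Cq^{-1/4}W$. So
\[
H(\phi)\le\Sigma+Cq^{-1/11}W .
\]
For large $q$, this and Eq.~\ref{eq:coercive} force $W\le Cu$. Eq.~\ref{eq:EH} then gives $\min\mathcal E_J\le\mathcal E_*+\theta^2(\Sigma+Cq^{-1/11}u)$.

\emph{The constant.} By Eq.~\ref{eq:kappaq}, $\Sigma=-2\kappa_qJ+o(m)$ uniformly in $J\le m$. We have thus shown that, for each large $q$ and all large $n$, with probability at least $1-6e^{-u}$,
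\[
\big|\min\mathcal E_J-\mathcal E_*+2\kappa_qJ\theta^2\big|\le Cq^{-1/11}u\theta^2 .
\]
Apply this with $J=u=m$ to two values $q<q'$, with the same $n$ and the same patch. The two events intersect, so $|\kappa_q-\kappa_{q'}|\le Cq^{-1/11}$. Hence $\kappa_q$ converges, and its limit is positive by Lemma~\ref{lem:gauss}. Choosing $q$ large in terms of $\delta$ finishes the proof.
\end{proof}

We return to the original coordinates of a patch, now of any size. A \emph{pair} of the patch consists of points $x,y\in B_4$ with $|x-y|\ge1$. Let $\dist_j^+(x,y)$ be the least $M_j$-length of a curve in $B_{15}$ from $x$ to $y$. Let $\dist_j^-(x,y)$ be the least $M_j$-length of a curve in $B_{15}$ from $x$ to $\{y\}\cup\partial B_{15}$. The \emph{error} of the patch is
\[
Z=\theta^{-2}\sup\Big|\log\frac{\dist^\pm_{m_0+J}(x,y)}{\dist^\pm_{m_0}(x,y)}+\kappa J\theta^2\Big| ,
\]
where the supremum is over all pairs, all $0\le J\le m$ and all four choices of signs.

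\begin{proposition}\label{prop:block}
Let $\delta\in(0,1)$ and $u\ge m$. A full patch satisfies $\PP(Z>\delta u)\le e^{-u}$. Every patch satisfies $\PP(Z>\delta u+\sqrt n)\le e^{-u}$.
\end{proposition}

\begin{proof}
Both $\dist_j^\pm(x,y)$ lie within a factor $e^{\eps/2}$ of $|x-y|$, so $Z\le n^{2/3}\eps+\kappa m$. For $n^{0.39}\le u\le n^{0.9}$, Lemma~\ref{lem:patch}(b) bounds this by $Cmn^{1/6}\sqrt u\le\delta u$, except with probability $e^{-u}$. For $u\ge n^{0.9}$, Lemma~\ref{lem:patch}(a) with $t=\max(2,e^{u/n})$ bounds it by $Cmn^{2/3}(1+u/n)\le\delta u$, with the same exception. This proves both claims for $u\ge n^{0.39}$. The case $u=n^{0.39}$ also gives the second claim for smaller $u$.

Let the patch be full and $u\le n^{0.39}$. Apply Proposition~\ref{prop:segment}, with $2u$ and $\delta/10$, to each member of an $n^{-2}$-net of the segments of length $\ell$ that start in $B_{10}$. The net has $n^{C}$ members. Except with probability $e^{-u}$, all the conclusions hold and $\eps\le n^{-1/4}$. In particular $\mathcal E_*=1+o(1)$. Comparing the conclusions for $J$ and for $0$, we find that
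\[
\Big|\log\frac{\dist^+_{m_0+J}(x,y)}{\dist^+_{m_0}(x,y)}+\kappa J\theta^2\Big|\le\tfrac12\delta u\theta^2
\]
whenever $x\in B_{10}$ and $|x-y|=\ell$. Passing from the net to all such segments costs a relative error $\mathcal O(1/n)$, which is absorbed.

Now let $x,y$ be a pair. Since $\eps$ is small, $\dist_j^-(x,y)=\dist_j^+(x,y)$ and shortest curves stay in $B_{10}$. Take a shortest curve for one of the two metrics. Cut it into pieces whose endpoints are at Euclidean distance $\ell$, and one last piece whose endpoints are closer. The triangle inequality for the other metric extends the displayed bound to $x,y$, with a further error $\mathcal O(\ell)=o(\theta^2)$.
\end{proof}

\subsection{Distances at arbitrary depth}

From here on $M_L$ and $\dist_L$ refer to the whole manifold, as in Sec.~\ref{sec:model}.

\begin{theorem}\label{thm:main}
Let $d\ge2$ and $a>1$, and let $\kappa=\kappa(d,a,K)\in(0,\infty)$ be the limit of the numbers in Eq.~\ref{eq:kappaq}. For every $\delta>0$ there is an $n_0$ such that the following holds for $n\ge n_0$. With probability at least $1-\exp(-n^{1/25})$,
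\[
\exp\big(-(\kappa+\delta)Ln^{-2/3}\big)\le\frac{\dist_L(x,y)}{|x-y|}\le\exp\big(-(\kappa-\delta)Ln^{-2/3}\big)
\]
simultaneously for all $L\ge n^{1/5}$ and all $x,y\in B_n$ with $|x-y|\ge1/n$. For the same $L,x,y$, both bounds also hold with $\EE(\dist_L(x,y))$ in place of $\dist_L(x,y)$.
\end{theorem}

\begin{proof}
It suffices to prove the bounds with $C\delta$ in place of $\delta$, for $\delta\le1/16$.

\emph{A tree of patches.} A patch of generation $\nu$ will have the form $T=F_{\nu m}\circ\iota$, where the affine chart $\iota:B_{20}\to\RR^d$ depends only on the first $\nu m$ layers. The results above apply to it conditionally on these layers, with the later layers in the role of $f_1,f_2,\dots$. Generation $0$ consists of at most $n^C$ full patches, with charts $\iota(z)=z_0+n^{-2}z$, such that the sets $\iota(B_1)$ cover $B_{4n}$.

Consider a patch of size $r$, and write $M=DS_m^\top DS_m$ for its metric after $m$ layers. Put $\Xi=0$ if $\|\log M\|\le1$ and $S_m$ satisfies the derivative bounds of Lemma~\ref{lem:patch}(b). Otherwise let $\Xi$ be the least positive integer such that $\|M^{\pm1/2}\|$ and $\|D^pS_m\|$, for $1\le p\le P$, are at most $e^{\Xi/(P+1)}$. By Lemma~\ref{lem:patch}, $\PP(\Xi>0)\le\exp(-n^{0.9})$ and $\PP(\Xi>Cm(1+u/n))\le e^{-u}$. Consequently
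\begin{equation}\label{eq:Xi}
\PP(\sqrt n\,\Xi>\delta u)\le e^{-u},\qquad u\ge m .
\end{equation}
Let $w=n^{-2}\Lambda_m^{-1}e^{-\Xi}$. The \emph{children} of the patch are the maps
\[
z\mapsto T_m\big(z_0+wM(z_0)^{-1/2}z\big),
\]
where $z_0$ runs through a net of $B_{15}$ so fine that the images of $B_1$ under the inner affine maps cover $B_{15}$. At most $e^{C(m+\Xi)}$ children are needed, and each has diameter $\mathcal O(n^{-2})$ in the coordinates of its parent. Each child is a patch of size
\[
r'=ra^mw=n^{-2}e^{-\Xi}\min(1,ra^{2m/3}).
\]
Indeed, after division by $r'$ its derivative of order $p\ge2$ is at most $w^{p-1}\|M^{-1/2}\|^p\|D^pS_m\|\le Cn^{-2}$.

The integer $\rho=\lceil\log(n^{-2}/r)\rceil$ vanishes exactly for full patches. The formula for $r'$ shows that a child has $\rho'\le\Xi+\max(\rho-1,0)$. So along any line of descent from generation $0$, the number of patches that are not full is at most the sum of the values of $\Xi$.

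\emph{Errors along lines of descent.} Put $l_\nu=\nu m+m_0$ and write $L=l_{\bar\nu}+J$ with $0\le J<m$. Let $Z^*$ be the largest sum of the errors $Z$ along a line of descent from generation $0$ to generation $\bar\nu$. We claim that
\begin{equation}\label{eq:Zstar}
\EE\exp\big(Z^*/(16\delta)\big)\le e^{CL}.
\end{equation}
For each patch define
\[
\tilde Z=\max\big(Z-\sqrt n\,\mathbf 1_{\text{not full}},\,0\big)+\sqrt n\,\Xi .
\]
By the previous paragraph, $\sum Z\le\sum\tilde Z$ along each line. By Proposition~\ref{prop:block} and Eq.~\ref{eq:Xi}, $\PP(\tilde Z>2\delta u)\le2e^{-u}$ for $u\ge m$. Hence $\EE\exp(\tilde Z/(4\delta))\le e^m$. For a patch of generation $\nu$ this holds conditionally on the first $\nu m$ layers, and $\tilde Z$ depends only on the first $(\nu+2)m$ layers.

Choose a line at random, picking the first patch and each successive child uniformly. Treat the even and the odd generations separately by successive conditioning, and combine them with the Cauchy--Schwarz inequality. This gives $\EE\exp(\sum\tilde Z/(8\delta))\le e^{(\bar\nu+1)m}$ along the random line. Given all the layers, each line is chosen with probability at least $\exp(-C(\bar\nu+1)m-\sum\tilde Z)$. Since $1/(8\delta)-1\ge1/(16\delta)$, Eq.~\ref{eq:Zstar} follows.

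\emph{Cutting a curve.} In the coordinates of a patch, consider a curve in $B_{15}$ from $x$ to $y'$, where $|x-y'|\ge1$. We find points $x=x_0,x_1,\dots,x_R=y'$, in order along the curve, such that consecutive points form a pair of some child. Given $x_i$, choose a child in whose coordinates $x_i\in B_1$. If $y'$ lies in its ball $B_4$, put $x_{i+1}=y'$ and stop. Otherwise let $x_{i+1}$ be the next point of the curve on the boundary of its ball $B_2$. The process ends because the curve has finite length.

Only the last step needs checking. It is not the first step, since children are small. So $x_{R-1}$ and $y'$ are at distance at least $2$ in the coordinates of the previous child. The Euclidean norms of two overlapping children agree up to a factor $1+\mathcal O(1/n)$, because at a common point both approximate the metric $w^{-2}M$. The last two points therefore form a pair as well. In the same way, a curve in $B_{4n}$ whose endpoints are at distance at least $1/n$ can be cut into pairs of generation $0$.

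\emph{Induction over generations.} We identify pairs with their images in the latent space. For a patch of generation $\nu$, the global distance $\dist_{\nu m+j}$ of a pair lies between $\dist_j^-$ and $\dist_j^+$, up to a factor that depends only on the patch. We absorb this factor into $\dist_j^\pm$. We show that every pair of a patch of generation $\nu\le\bar\nu$ satisfies
\begin{equation}\label{eq:induct}
\Big|\log\frac{\dist_L(x,y)}{\dist_{l_\nu}(x,y)}+\kappa(L-l_\nu)\theta^2\Big|\le\theta^2\max\sum Z,
\end{equation}
where the maximum is over the lines of descent from that patch to generation $\bar\nu$. For $\nu=\bar\nu$ this follows from the definition of $Z$.

Suppose that Eq.~\ref{eq:induct} holds for the children, and write the resulting bounds on their pairs as $\gamma_-\le\dist_L/\dist_{l_{\nu+1}}\le\gamma_+$. Take any curve from $x$ to $y$, stop it at its first point $y'$ in $\{y\}\cup\partial B_{15}$, and cut it as above. Its $M_L$-length is at least
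\[
\sum_i\dist_L(x_i,x_{i+1})\ge\gamma_-\dist_{l_{\nu+1}}(x,y')\ge\gamma_-\dist^-_{m_0+m}(x,y).
\]
Conversely, cutting a curve that nearly attains $\dist^+_{m_0+m}(x,y)$ gives $\dist_L(x,y)\le\gamma_+\dist^+_{m_0+m}(x,y)$. The definition of $Z$, with $J=m$, now yields Eq.~\ref{eq:induct} for the parent.

\emph{Conclusion.} Let $x,y\in B_n$ with $|x-y|\ge1/n$, and put $\eps_0=\sup_{B_{4n}}\|\log M_{m_0}\|$. Let $\mathcal L$ be the $M_{m_0}$-length of the straight segment from $x$ to $y$, so that $\mathcal L\le e^{\eps_0}|x-y|$. We repeat the last argument with generation $0$ in the role of the children, stopping curves at $\partial B_{4n}$. This gives
\begin{equation}\label{eq:final}
e^{-\eps_0-\theta^2Z^*}|x-y|\le e^{\kappa(L-m_0)\theta^2}\dist_L(x,y)\le e^{\theta^2Z^*}\mathcal L .
\end{equation}
By Eq.~\ref{eq:Zstar}, $Z^*\le C\delta L$ except with probability $e^{-L}$. We sum these probabilities over $L\ge n^{1/5}$. Next we apply Lemma~\ref{lem:patch}(b) with $u=n^{1/20}$ to each patch of generation $0$. Except with probability $n^C\exp(-n^{1/20})$, this gives $\eps_0\le Cmn^{-19/40}\le\delta L\theta^2$ for all $L\ge n^{1/5}$. Since also $m_0\le\delta L$, the first statement follows.

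The lower bound on the expectation follows from the first statement. For the upper bound, $\EE(M_{m_0})=\Id$ gives $\EE(\mathcal L^2)\le|x-y|^2$. Jensen's inequality and Eq.~\ref{eq:Zstar} give $\EE\exp(2\theta^2Z^*)\le\exp(C\delta L\theta^2)$. We conclude by applying the Cauchy--Schwarz inequality in Eq.~\ref{eq:final}.
\end{proof}

\section{The critical depth}\label{sec:critical}

Theorem~\ref{thm:main} tells us exactly when the expected metric predicts distances.

\begin{corollary}\label{cor:window}
Fix $x\ne y$. If $n\to\infty$ and $L/n^{2/3}\to\tau\in[0,\infty]$, then
\[
\dist_L(x,y)\to e^{-\kappa\tau}|x-y|
\]
in probability and in $L^1$. In particular, the expected metric gives the expected distance with vanishing relative error if and only if $L=o(n^{2/3})$.
\end{corollary}

\begin{proof}
The straight segment shows that $\EE(\dist_L(x,y)^2)\le|x-y|^2$, so the distances are uniformly integrable. For $L\ge n^{1/5}$ the claim follows from Theorem~\ref{thm:main}. For smaller $L$, note that $\EE(\dist_L(x,y))$ does not increase with $L$. Indeed, a further layer multiplies the conditional expected length of every curve by $\EE\chi\le1$. The theorem at depth $\lceil n^{1/5}\rceil$ therefore gives $\EE(\dist_L(x,y))\to|x-y|$. With the bound on the second moment, this gives convergence in $L^2$. The last assertion follows by passing to subsequences.
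\end{proof}

By Eq.~\ref{eq:finsler}, the Finsler metric of expected length has the same critical depth. For $L=\mathcal O(n^{2/3})$ there is a simple correction: the deterministic metric $\exp(-2\kappa Ln^{-2/3})\,\EE(M_L)$ gives distances with vanishing relative error. This does not make the straight line a shortest curve. When $0<\tau<\infty$, the expected length of every deterministic curve from $x$ to $y$ exceeds the expected distance by a factor of at least $e^{\kappa\tau}-o(1)$.

\begin{example}
For the radial basis function kernel, the Laplace transforms $\mathcal G_j=K\circ\Psi_j$ satisfy $\mathcal G_0(t)=e^{-t}$ and $\mathcal G_{j+1}(t)=\exp(-a^2(1-\mathcal G_j(t/a^2)))$. So $a^{2j}\xi_j$ is distributed as the size of generation $j$ in a branching process with Poisson offspring of mean $a^2$. If $\xi_\infty$ is its martingale limit, then
\[
Q(z)=\EE\big(\xi_\infty(1-\xi_\infty z_1^2)\,e^{-\xi_\infty|z|^2/2}\big).
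\]
This determines $\Gamma$, and hence $\kappa$ through Eq.~\ref{eq:kappaq}.
\end{example}

\begin{remark}
The effect needs both room for detours and chaos. If $d=1$, distance is the length of a fixed curve and is described by Eq.~\ref{eq:finsler}. If $a<1$, put $S_l=a^{-l}F_l$. At a fixed point and for a unit vector $v$, Eq.~\ref{eq:feature} gives
\[
|\partial_v^2S_{l+1}|\le\chi\,\big(|\partial_v^2S_l|+Ca^l|\partial_vS_l|^2\big),
\]
with $\chi$ independent of the earlier layers. Each moment of $\chi$ is $1+\mathcal O(1/n)$, so each moment of $DS_L$ and $D^2S_L$ is bounded for $L\le n$. By the Sobolev embedding, $M_L$ is tight in the supremum norm on any ball. For $L=o(n)$ it converges to $\Id$ in probability at each point, by Eq.~\ref{eq:chi}, and hence uniformly on balls. So for $a<1$ we have $\dist_L(x,y)\to|x-y|$ in probability whenever $L=o(n)$.
\end{remark}

\section{Concluding remarks}

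We have computed, to leading exponential order and at arbitrarily large depth, the geodesic distance on the manifold generated by a wide chaotic Gaussian process. Each layer shortens distances by a fraction $(\kappa+o(1))n^{-2/3}$, while it shortens a fixed curve by only about $1/(4n)$ on average. The difference comes from small detours that exploit the particular sample, and no calculation with fixed curves detects it.

Our results concern the prior, with the latent dimension and the gain held fixed. They do not cover the posterior of a trained model or the borderline gain $a=1$. We have no closed form for $\kappa$. For $L\gg n^{2/3}$ the theorem determines only the logarithm of the distance, and it remains open whether the suitably normalized distances converge at fixed width as the depth tends to infinity.

\end{document}
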